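\documentclass[12pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{co}{Corollary}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\def\Proof{\noindent{\sl Proof.}\qquad}
\def\QED{\hfill$\Box$\par\bigskip}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calB}{\mathcal{B}}

\title{Hierarchical orbital decompositions of rankings\\
and double cosets of equal size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A hierarchical orbital decomposition, in the sense of Kamiya and Takemura,
requires a subgroup $H$ of the invariance group $G$ whose isotropy subgroups
on a coset space $G/K$ are all conjugate. We show that for the symmetric
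group $G=S_n$ this leaves little room beyond free actions. There is an
absolute constant $d$, which we do not compute, with the following property:
if the isotropy subgroups are nontrivial and merely have the same order,
then $H$ or $K$ contains the alternating group on some $n-d$ points.
This structure was known for a single double coset, that is, for
factorizations of $S_n$. We deduce a complete list of the subgroups that
decompose a space of partial rankings, provided the number of objects outside
the largest class of ties exceeds an absolute constant. An infinite family
of examples shows that $d\ge4$ is necessary even for large $n$.
\end{abstract}

\section{Introduction}

When a group $G$ acts on a sample space with a global cross section, each
observation splits into an invariant part and an equivariant part. The latter
takes values in a coset space $G/K$. Kamiya, Takemura and Kuriki (2008) used
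this splitting to construct distributions under which the two parts are
independent. Kamiya and Takemura (2006) split the equivariant part once more,
under a subgroup $H$ of $G$. By their Theorem 3.1, the second step is possible
exactly when the groups $H\cap gKg^{-1}$, $g\in G$, are conjugate in $H$.

This criterion allows a nontrivial common isotropy subgroup. Yet $H$ acts
freely in all three of their applications, one of which concerns preference
rankings. It is natural to ask how much more the criterion can deliver.
For rankings, the question arises as soon as ties are allowed, because partial
rankings of $n$ objects form a coset space $S_n/K$ with $K\ne1$
(Critchlow (1985)).

We prove that it delivers little more, whatever the subgroups $H$ and $K$ of
$S_n$ may be. If the groups $H\cap gKg^{-1}$ are nontrivial and have the same
order, then $H$ or $K$ contains the alternating group on $n-d$ points, where
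$d$ is an absolute constant (Theorem \ref{th:main}). Thus, outside a bounded
number of conjugacy classes of subgroups, the second step exists only for free
actions. For partial rankings with sufficiently many objects outside the
largest class we find all the exceptions (Theorem \ref{th:rank}). We also
construct non-free decompositions, with arbitrarily many orbits, which show
that $d\ge4$ is needed for infinitely many $n$ (Theorem \ref{th:example}).
We do not determine the best $d$.

Equality of the orders means that all double cosets $HgK$ have the same size.
The closest earlier result concerns one double coset. Liebeck, Praeger and
Saxl (1990, Theorem D) proved that if $S_n=HK$ with $n>10$, then one factor
contains the alternating group on $n-5$ points. Up to the constant, we extend
the case $H\cap K\ne1$ of this theorem to any number of double cosets.
Groups transitive on partial rankings were studied by Martin and Sagan (2006)
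and classified by Andr\'e, Ara\'ujo and Cameron (2016). Liebeck, Praeger and
Saxl (2019) classified the $k$-transitive groups whose orbits on
$(k+1)$-tuples of distinct points have equal length. Here we assume no
transitivity, and both subgroups are arbitrary. For the sizes of double cosets
of Sylow subgroups, see Diaconis et al.\ (2025).

The idea of the proof is to perturb a coset by a transposition. If the
transposition can be recognized from the perturbed coset, the new isotropy
subgroup lies in the old one, and so the two are equal. Enough such
transpositions force the isotropy subgroup to be trivial. To arrange
recognition we adapt the counting of asymmetric subsets due to Cameron,
Neumann and Saxl (1984). The classification of finite simple groups enters
through our treatment of primitive groups.

The paper proceeds as follows. Section 2 fixes terminology and collects the
published results that we use. Section 3 states and proves the main theorem.
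Section 4 treats partial rankings (Section 4.1) and the examples
(Section 4.2).

\section{Cross sections and permutation groups}

In this section we set up the problem and recall some facts about permutation
groups.

\subsection{Global cross sections and depth}

A {\it global cross section} of an action is a set which meets every orbit
once and whose points all have the same isotropy subgroup. One exists if and
only if all isotropy subgroups are conjugate.

Let $S_n$ act on $\Omega=\{1,\ldots,n\}$, and let $H,K\le S_n$. The isotropy
subgroups of $H$ on $S_n/K$ are
\[
I(u)=H\cap u^{-1}Ku,\qquad u\in S_n .
\]
The group $I(u)$ preserves every structure on $\Omega$ preserved by $H$,
and also the pullback by $u$ of every structure preserved by $K$.

Write $\Alt(D)$ for the group of even permutations supported in $D$. The
{\it depth} of $K$ is the least value of $n-|D|$ with $\Alt(D)\le K$.
The alternating groups on two overlapping sets of at least three points
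generate the alternating group on the union. Hence a largest such $D$ is
$K$-invariant if $|D|>\max(n/2,2)$. For a group $T$, the setwise and pointwise
stabilizers of a set $J$ are denoted by $T_J$ and $T_{(J)}$.

\subsection{Nodes and atoms}

On each orbit of a group $H\le S_n$, fix a maximal chain of invariant
partitions. A part $B$ of one of these partitions is a {\it node} if $|B|>1$.
Its {\it children} are the parts of the next finer partition that lie in $B$,
and their number is its {\it degree}. The group $H_B$ induces a primitive
group on the children, the {\it component} at $B$. A primitive group is
{\it thin} if it does not contain the alternating group on its domain.
A node is {\it thin} if its component is thin, and {\it alternating} otherwise.

The kernels of the actions on successive partitions give a normal series whose
factors are subdirect products of normal subgroups of components. So every
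composition factor of $H$ is a composition factor of a component.

In an orbit with at least 200 points, the smallest nodes having at least 200
points are called {\it atoms}. Their children have fewer than 200 points.
We merge the shorter orbits into invariant sets of between 200 and 400 points,
also called atoms, leaving an invariant remainder $\Omega_0$ with
$|\Omega_0|<200$. The atoms partition $\Omega\setminus\Omega_0$ and are
permuted by $H$.

\subsection{Primitive groups}

Let $T$ be primitive of sufficiently large degree $m$. It is a {\it Cameron
group} if $A_M^r\le T\le S_M\wr S_r$, acting on $r$-tuples of $\ell$-subsets
of an $M$-set. A {\it base} is a set with trivial pointwise stabilizer.
Logarithms are to base 2.

\begin{itemize}
\item[(F1)] If $T$ is not a Cameron group, then every nonidentity element moves
at least $m/3$ points (Liebeck and Saxl (1991)), and $|T|\le m^{1+\log m}$
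(Mar\'oti (2002)).
\item[(F2)] $T$ has a base of size $O(\log|T|/\log m)$
(Duyan, Halasi and Mar\'oti (2018)).
\item[(F3)] A subgroup of $A_m$ of index less than $\binom m3$ contains the
alternating group on some $m-2$ points
(Dixon and Mortimer (1996), Theorem 5.2A).
\item[(F4)] A simple group $L$ of Lie type of rank $\rho$ over $\mathbb F_q$
has $|L|\le q^{O(\rho^2)}$ and $|\Aut L:L|\le q^{O(\rho)}$. Its faithful
actions have degree at least $q^{\gamma\rho}$, with $\gamma>0$ absolute.
For $PSL_w(q)$, $w\ge5$, the least degree is $(q^w-1)/(q-1)$
(Kleidman and Liebeck (1990), Chapter 5).
\end{itemize}

\section{Double cosets of equal size}

This section is devoted to the following theorem.

\begin{theorem}\label{th:main}
There is an absolute constant $d$ with the following property.
Let $H,K\le S_n$, and suppose that $|H\cap gKg^{-1}|=c$ for all $g\in S_n$,
where $c>1$. Then $H$ or $K$ has depth at most $d$.
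\end{theorem}

Since conjugate subgroups have the same order, we obtain:

\begin{co}
Let $H,K\le S_n$ both have depth greater than $d$. Then the action of $H$ on
$S_n/K$ has a global cross section if and only if it is free, that is,
if and only if $H$ and $K$ share no cycle type other than that of the identity.
\end{co}

For $n>2d+2$, a subgroup of depth $k\le d$ lies, up to conjugacy, between
$A_{n-k}$ and $S_k\times S_{n-k}$. So the corollary excludes a number of
conjugacy classes that is bounded independently of $n$.

\subsection{Stiff sets}

We first study thin groups. Let $s(t)$ be the number of points moved by a
permutation $t$. There are at least $s(t)/3$ disjoint pairs $(z,tz)$ with
$tz\ne z$. If each of $N$ trials succeeds with probability at least $\gamma$
given the past, and $X$ counts the successes, then
\begin{equation}\label{eq:trials}
P(X\le x)\le 2^x\,E\,2^{-X}\le 2^xe^{-\gamma N/2}.
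\end{equation}

\begin{lm}\label{lm:random}
Fix $s$ disjoint pairs $(z,z')$ in an $m$-set. Let $J$ be a uniformly random
$j$-subset, where $1\le j\le3m/4$. The probability that at most two of the
pairs have $z\in J$, $z'\notin J$ is $O(j)e^{-sj/(8m)}$.
\end{lm}

\Proof
Choose points independently with probability $j/m$, apply \eqref{eq:trials},
and condition on choosing exactly $j$ points. As $j$ is both the mean and the
mode of the number chosen, this event has probability at least $1/(4j)$.
\QED

\begin{lm}\label{lm:sum}
For each $\gamma>0$ there is $\gamma'>0$ such that every thin group $T$ of
sufficiently large degree $m$ satisfies
$\sum_{1\ne t\in T}e^{-\gamma s(t)}\le e^{-\gamma'\sqrt m}$.
In particular, $|T|=e^{o(m)}$.
\end{lm}

\Proof
By (F1) we need only consider Cameron groups. The points of a thin Cameron
group can be viewed as subsets of a ground set on which $T$ acts. They are
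either all $\ell$-subsets of an $M$-set, with $2\le\ell\le M/2$, or all
transversals of $r\ge2$ disjoint classes of equal size.

For later use we prove a little more. Let $A,V$ be disjoint subsets of the
ground set, and let $F$ consist of all points $Z$ with
$A\subset Z\subset A\cup V$. In the first case, call $F$ a {\it face} if
$\ell'=\ell-|A|$ and $\ell''=|V|-\ell'$ are at least 2. In the second case,
call $F$ a face if $V$ meets $r'\ge2$ classes, in sets whose sizes are at least
2 and differ by at most 1, and $A$ consists of one element of each other class.
In both cases $|V|\le4\sqrt{|F|}$.

There is a chain of faces, from one of size at most 6 up to the whole domain,
in which each size is at most twice the previous one. In the first case, raise
$\ell''$ and $\ell'$ alternately, and then $\ell''$ alone. In the second,
raise $r'$ to $r$ using sets of size 2, and then enlarge these sets in turn.

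Let $t\in T$ preserve $A$ and $V$ and move $i$ elements of $V$. Let $x$ be one
of them, and let $Z\in F$ be random. In the first case,
\[
P(x\in Z,\ tx\notin Z)\ge\frac{\min(\ell',\ell'')}{2|V|},\qquad
|tZ\setminus Z|\le\min(\ell',\ell'').
\]
In the second case the corresponding bounds are $r'/(3|V|)$ and $r'$.
Summing over $x$ gives $P(tZ\ne Z)\ge i/(3|V|)$. So $t$ moves at least
$i\sqrt{|F|}/12$ points of $F$. Summing over the nonidentity permutations
$\bar t$ of $F$ induced in this way, we get, for large $|F|$,
\begin{equation}\label{eq:face}
\sum_{\bar t}e^{-\gamma s(\bar t)}
\le\sum_{i\ge1}\bigl(|V|e^{-\gamma\sqrt{|F|}/12}\bigr)^i
\le e^{-\gamma'\sqrt{|F|}}.
\end{equation}
Now take $F$ to be the whole domain. The last assertion follows from
$s(t)\le m$, since $\gamma$ is arbitrary.
\QED

Call a set $J$ {\it stiff} for $T$ if every $t\in T$ with
$|tJ\setminus J|\le2$ fixes $J$ pointwise.

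\begin{prop}\label{pr:stiff}
For every $C\ge1$ there is $j_0$ such that, if $T$ is thin of degree $m$ and
$j_0\le j\le3m/4$, then one of the following holds:
\begin{enumerate}
\item[{\rm(a)}] $T$ has a stiff $j$-set;
\item[{\rm(b)}] there are $j$-sets $J_1,J_2$ with
$|T:T_{J_1}|>C^j\,|T:T_{(J_2)}|$.
\end{enumerate}
If moreover $j\ge m/4$, then {\rm(a)} holds.
\end{prop}

\Proof
Suppose first that $T$ is a Cameron group. Choose a face $F$ with
$4j/3\le|F|\le8j/3$, and a random $j$-set $J\subset F$. Each $x\in V$ belongs
to at least $|F|/|V|\ge\sqrt{|F|}/4$ members of $F$, and is missing from at
least as many as that. So, with probability tending to 1, every $x\in V$ belongs to
three members of $J$ and is missing from three. Then any $j-2$ members of $J$
have intersection $A$ and union $A\cup V$. Hence $|tJ\setminus J|\le2$ forces
$t$ to preserve $A$ and $V$. By Lemma \ref{lm:random} and \eqref{eq:face},
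with probability tending to 1 all such $t$ are trivial on $F$. This gives (a).

Now let $T$ not be a Cameron group, and let $b$ be the least size of a base.
By (F1) and (F2), $b=O(\log m)$.

{\it Case 1: $b\le j^{4/5}$.} This includes $j\ge m/4$. Since $2b^2<m$,
averaging over translates of a base gives three disjoint bases of size $b$.
Form $J$ from these and a random sequence of $j-3b$ further distinct points.
If $|tJ\setminus J|\le2$, then $t$ maps one of the three bases into $J$. There
are at most $3j^b$ ways to specify this base and the positions in $J$ of its
images. Fix one, and reveal the points in those positions. This determines
$t$, if it exists. If $t\ne1$, at least $m/9-4b$ disjoint pairs $(z,tz)$ avoid
the known points of $J$. By Lemma \ref{lm:random}, $|tJ\setminus J|\le2$ has
conditional probability $O(j)e^{-j/100}$. Since $b\log j=o(j)$, (a) follows.

{\it Case 2: $b>j^{4/5}$.} Then $j^{4/5}=O(\log m)$, so
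$C^jj!\le m^{j^{1/4}}$. Cover a smallest base by $\lceil b/j\rceil$ sets of
size $j$. By (F2), one of them, $J_1$, satisfies
\[
j!\,|T:T_{J_1}|\ge|T:T_{(J_1)}|\ge|T|^{1/\lceil b/j\rceil}
\ge m^{\gamma j^{4/5}}
\]
with $\gamma>0$ absolute. To obtain (b), it suffices to find $Y\le T$ which
has an orbit of length at least $j$ and satisfies
\begin{equation}\label{eq:cent}
|T:C_T(Y)|\le m^{j^{3/4}}.
\end{equation}
Indeed, an element of $C_T(Y)$ fixing one point of that orbit fixes all of
them, so a $j$-subset $J_2$ of the orbit has
$|T:T_{(J_2)}|\le m^{1+j^{3/4}}$.

If the socle of $T$ is abelian, it is regular. Let $Y$ be a subgroup of it of
order at least $j$, with at most $\lceil\log j\rceil$ generators. Each
generator has at most $m$ conjugates, so \eqref{eq:cent} holds.

Otherwise the socle is transitive and equals $L^r$, with $L$ nonabelian simple
and $r\le m$. A subgroup $Y$ of one factor satisfies
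$|T:C_T(Y)|\le m\,|\Aut L:C_{\Aut L}(Y)|$. The orbits of a product of factors
are blocks for the socle, so a further factor that enlarges them at least
doubles their length. Thus some product of at most $\lceil\log j\rceil$
factors has orbits of length at least $j$. If $|\Aut L|\le m^{j^{2/3}}$, this
product satisfies \eqref{eq:cent}.

Suppose finally that $|\Aut L|>m^{j^{2/3}}$. As $L$ acts faithfully on $m$
points, (F4) shows that $L$ is alternating, or classical of rank $\rho$ at
least a constant times $j^{2/3}$.

If $L=A_M$, then (F1) gives $\log m\ge\sqrt M$. Hence
$M!\le m^{\sqrt M\log M}$, which forces $M>j$. Take $Y=A_j$. Its nontrivial
orbits have length at least $j$, and its centralizer in $S_M$ has index at
most $M^j\le m^{\sqrt j\log j}$.

If $L$ is classical, put $w=\lceil\log j\rceil+1$. Let $Y$ be the image of a
natural $SL_w(q)$ that is trivial on a subspace of codimension at most $2w$.
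By (F4), its nontrivial orbits have length at least $j$. Being quasisimple,
$Y$ has two generators. They come from matrices $g$ with
$\operatorname{rank}(g-1)\le2w$, and there are $q^{O(w\rho)}$ such matrices.
So each generator has $q^{O(w\rho)}=m^{O(\log j)}$ conjugates under $\Aut L$.
In both cases \eqref{eq:cent} holds.
\QED

\begin{lm}\label{lm:source}
Let $m$ be large, and let $N\le S_m$ not contain $A_m$. Then there are a set
$\Gamma$ with $m/4\le|\Gamma|\le m/2$ and a point $\alpha\in\Gamma$ such that
the stabilizer of $\Gamma\setminus\{\alpha\}$ in $N$ fixes $\alpha$.
\end{lm}

\Proof
If $N$ is intransitive, take an $\lfloor m/2\rfloor$-set containing a shortest
orbit, with $\alpha$ in that orbit. If $N$ is imprimitive, take the union of
half of the blocks, rounded down. If $N$ is primitive, take a stiff
$\lfloor m/2\rfloor$-set.
\QED

\subsection{Comparison of isotropy subgroups}

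From now on we assume that $|I(u)|=c>1$ for all $u$. This assumption is
symmetric in $H$ and $K$. For $\sigma\in S_n$, let $\nu(u,\sigma)$ be the
number of conjugates of $\sigma$ under $I(u)$.

\begin{lm}\label{lm:balance}
We have $\nu(u,\sigma)=\nu(u\sigma,\sigma)$. If $v=u\cdot(\alpha\ \beta)$ and
$I(v)$ preserves $\{\alpha,\beta\}$, then $I(u)=I(v)$.
\end{lm}

\Proof
An element commuting with $\sigma$ lies in $I(u)$ if and only if it lies in
$I(u\sigma)$. So the centralizers of $\sigma$ in these two groups of order $c$
coincide. Both assertions follow.
\QED

\begin{lm}\label{lm:three}
Let $\Alt(D)\le K$. There do not exist $u_1,u_2,u_3$ and disjoint sets
$\Sigma_1,\Sigma_2,\Sigma_3$ such that each $I(u_i)$ is supported in
$\Sigma_i$ and $u_3(\Sigma_1\cup\Sigma_2)\subset D$.
\end{lm}

\Proof
Take $1\ne x_i\in I(u_i)$ for $i=1,2$. One of $x_1,x_2,x_1x_2$ is even. It
lies in $I(u_3)$, but is not supported in $\Sigma_3$.
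\QED

When $D$ is $K$-invariant and $\Alt(D)\le K$, put
$\Delta(u)=u^{-1}(\Omega\setminus D)$. Then $I(u)$ preserves $\Delta(u)$, and
it contains every even element of $H$ that fixes $\Delta(u)$ pointwise.

\begin{lm}\label{lm:twostep}
In this situation, let $B\subset\Omega$, and suppose that
$E=B\setminus\Delta(u)$ has at least two points. Take distinct
$\alpha_1,\alpha_2\in B\cap\Delta(u)$ and distinct
$\beta_1,\beta_2\notin B\cup\Delta(u)$, and put $\tau_i=(\alpha_i\ \beta_i)$.
Suppose that $I(u\tau_i)$ preserves $B$ and fixes $\beta_i$ for $i=1,2$.
Then the pointwise stabilizer of
$(\Delta(u)\setminus B)\cup\{\beta_1,\beta_2\}$ in $H_B$ induces a group on
$B$ that does not contain $\Alt(E\cup\{\alpha_1,\alpha_2\})$.
\end{lm}

\Proof
The group $I(u\tau_i)$ preserves $E\cup\{\alpha_i\}$, so
$\nu(u,\tau_2)=\nu(u\tau_2,\tau_2)\le|E|+1$.

Suppose the conclusion fails. Let $R$ consist of the even elements of $H_B$
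that fix $\Delta(u\tau_1\tau_2)$ pointwise. Taking squares, we see that $R$
induces at least $\Alt(E\cup\{\alpha_1,\alpha_2\})$. Since
$R\le I(u\tau_1\tau_2)$,
\[
\nu(u\tau_1,\tau_2)=\nu(u\tau_1\tau_2,\tau_2)\ge|E|+2 .
\]
On the other hand, $R_{\alpha_2}$ lies in $I(u\tau_1)$ and is transitive on
$E\cup\{\alpha_1\}$. Hence $I(u\tau_1)=I(u\tau_1)_{\alpha_1}R_{\alpha_2}$.
The second factor centralizes $\tau_2$. The first centralizes $\tau_1$, and
so lies in $I(u)$. Therefore
$\nu(u\tau_1,\tau_2)\le\nu(u,\tau_2)\le|E|+1$, a contradiction.
\QED

Suppose that Theorem \ref{th:main} is false. For the rest of Section 3, fix a
sequence of counterexamples in which both depths, and hence $n$, tend to
infinity. Asymptotic notation refers to this sequence, and we pass to
subsequences freely. Once $u,\alpha,\beta$ are chosen, $v$ denotes
$u\cdot(\alpha\ \beta)$.

\subsection{Subgroups of sublinear depth}

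\begin{prop}\label{pr:small}
The depth $k$ of $K$ cannot be $o(n)$.
\end{prop}

\Proof
Suppose it is. Let $D$ be the invariant set of size $n-k$ with $\Alt(D)\le K$.
Every $k$-set occurs as some $\Delta(u)$.

In Cases 1--3, $H$ has an atom $B$ with $|B|\ge3k/2$. It is a node of degree
$m\to\infty$, with children of size $a<200$ and component $T$. Put
$j=\lceil k/a\rceil\le3m/4$. For a set $J$ of $j$ children, say that $u$ is
{\it of type $J$} if $\Delta(u)$ is their union with $aj-k$ points removed
from one child $\phi_0\in J$. In that case $I(u)\le H_B$. Also $I(v)\le H_B$
for all $\alpha,\beta$, since $B$ is a block containing all but at most one
point of $\Delta(v)$.

{\it Case 1: $B$ is thin.} For $u$ of type $J$,
\[
|T:T_J|\le|H_B|/c\le2(a!)^j\,|T:T_{(J)}|.
\]
This excludes (b) of Proposition \ref{pr:stiff} with $C=2\cdot200!$. So we may
take $J$ stiff. Let $\alpha$ lie in a member of $J$ other than $\phi_0$, and
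let $\beta\notin\bigcup J$. The set of children meeting $\Delta(v)$ arises from
$J$ by at most one deletion and one insertion. By stiffness, $I(v)$ fixes each
member of $J$. It therefore fixes $\alpha$, the only point of its child outside
$\Delta(v)$, and $\beta$, the only point of $\Delta(v)$ outside $\bigcup J$.
By Lemma \ref{lm:balance}, $I(u)$ is supported in $\phi_0$. For $h\in H_B$, the
group $I(uh^{-1})=hI(u)h^{-1}$ is then supported in $h\phi_0$. Choosing two
children $h\phi_0$ outside $J$ contradicts Lemma \ref{lm:three}.

{\it Case 2: $B$ is alternating and $a\ge2$.} Take $u$ of any type $J$. The
subgroup of $H_B$ fixing each member of $J$ induces at least $A_{m-j}$ on the
other children. Its action on $\bigcup J$ has composition factors of bounded
order. So its even elements that are trivial on $\bigcup J$ still induce at
least $A_{m-j}$. Take $\alpha$ as in Case 1 and $\beta\in B\setminus\bigcup J$.
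Then $\nu(u,(\alpha\ \beta))\ge m-j\to\infty$. But $\alpha$ and $\beta$ lie in
children split by $\Delta(v)$, and there are at most three of these. Hence
$\nu(v,(\alpha\ \beta))=O(1)$, contrary to Lemma \ref{lm:balance}.

{\it Case 3: $B$ is alternating and $a=1$.} Put $e=|B|-k\to\infty$. Since $H$
has depth greater than 1, there are distinct $\beta_1,\beta_2\notin B$. Let $N$
be the group induced on $B$ by their pointwise stabilizer in $H_B$.

For any $e$-set $E\subset B$, take $u$ with $\Delta(u)=B\setminus E$, and put
$\sigma=(\alpha_1\ \beta_1)(\alpha_2\ \beta_2)$ with distinct
$\alpha_i\in\Delta(u)$. The group $I(u\sigma)$ preserves $\{\beta_1,\beta_2\}$
and $E\cup\{\alpha_1,\alpha_2\}$. So
$\nu(u,\sigma)=\nu(u\sigma,\sigma)\le(e+2)^2$, and the pointwise stabilizer of
$\{\beta_1,\beta_2\}$ has index at most $2(e+2)^2$ in $I(u)$. The group induced
by $I(u)$ on $B$ contains $\Alt(E)$. By (F3), $N$ contains the alternating
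group on $e-2$ points of $E$.

Let $X\subset B$ be a largest set with $\Alt(X)\le N$. If $|B\setminus X|\ge3$,
a set $E$ with exactly three points outside $X$ would allow us to enlarge $X$.
Thus $|X|\ge|B|-2\ge e+2$. Choosing $E\cup\{\alpha_1,\alpha_2\}\subset X$
contradicts Lemma \ref{lm:twostep}.

{\it Case 4: all atoms of $H$ have fewer than $3k/2$ points.} Divide the atoms
into three families, each covering at least $n/4$ points. Let $\Sigma$ be the
union of one family. By Lemma \ref{lm:three}, it suffices to find $u$ such that
$\Delta(u)\subset\Sigma$ and $I(u)$ is supported in $\Sigma$. Call
$|B'\cap\Delta(u)|$ the {\it count} of the atom $B'$. Counts are preserved by
$I(u)$.

Pick an atom $B\subset\Sigma$. If $|B|\le k-2$, put $\Gamma=B$ and
$W=\emptyset$, and take any $\alpha\in B$. Otherwise let $W=W_1\cup W_2$,
where $W_1,W_2$ are 5-sets in two further atoms of the family. Apply
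Lemma \ref{lm:twostep} with $\Delta(u)$ consisting of $W_1$ and $k-5$ points
of $B$, and with $\beta_1,\beta_2\in W_2$. Its hypothesis holds because the
nonzero counts for $u\tau_i$ are $k-6$, $5$ and $1$. So the pointwise
stabilizer of $W$ in $H_B$ does not induce all of $\Alt(B)$. Neither does the
setwise stabilizer, in which it has bounded index. Choose
$\alpha\in\Gamma\subset B$ by Lemma \ref{lm:source} for the latter group.

In both situations, an element of $H_B$ preserving $W$ and
$\Gamma\setminus\{\alpha\}$ fixes $\alpha$. Moreover $|\Gamma|\ge200$ and
$|\Gamma|+|W|\le k-2$. Complete $\Gamma\cup W$ to a $k$-set $\Delta(u)$ using
other atoms of the family, with counts different from $1$, $5$ and
$|\Gamma|-1$. To do so, fill the largest available atoms in turn. If the last
receives one point, transfer a point to it from the previous one. Then, from
each new atom of count $5$ or $|\Gamma|-1$, transfer two points to an unused
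atom of its own. There are enough of these, since the atoms used cover only
$O(k)=o(n)$ points.

Let $\beta\notin\Sigma$. The counts for $v$ show that $I(v)$ preserves $B$ and
$W$, so it fixes $\alpha$. It also fixes $\beta$, the only point of $\Delta(v)$
lying in $\Omega_0$ or in an atom of count 1. By Lemma \ref{lm:balance},
$I(u)$ fixes $\beta$, as required.
\QED

\subsection{Subgroups of linear depth}

By Proposition \ref{pr:small} and symmetry, we may assume that both depths are
at least $\epsilon n$, for a constant $\epsilon>0$. A node is {\it large} if its
degree is at least $\delta n$ for some constant $\delta>0$. To say that there
is no large node of a certain kind means that the greatest degree of such a
node is $o(n)$. On a subsequence one of the two alternatives holds. A large
node has boundedly many translates, and its children have bounded size.

The next lemma is a form of the familiar linking of alternating factors in a
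subdirect product; compare Section 2 of Duyan, Halasi and Mar\'oti (2018).

\begin{lm}\label{lm:bundle}
Let $B$ be a large alternating node of $H$, of degree $m$. There is an
$H$-invariant family of disjoint sets, called bundles, of a common bounded
size $r$, among which are $m$ bundles with the following property. For each
odd prime $p$ with $r<p\le m$, any $p$ of them are permuted cyclically by an
element of $H$ of order $p$ that fixes all other points. If $r=1$, then
$|B|=m$ and $\Alt(B)\le H$.
\end{lm}

\Proof
Let $\calB$ be the set of alternating nodes of degree $m$. They are disjoint,
since $m^2>n$, and so their number is bounded. Let $H_0$ be the kernel of the
action on $\calB$. For $B'\in\calB$, the action $\rho_{B'}$ of $H_0$ on the
children of $B'$ has image $A_m$ or $S_m$. Call two nodes {\it linked} if these
actions have the same kernel. There is then a unique $H_0$-equivariant
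bijection between their children. In the nodes linked to $B$, take the unions
of corresponding children. These $m$ sets and their $H$-translates are the
bundles. As $H$ permutes the linkage classes, distinct bundles are disjoint.

Call a normal subgroup of $H_0$ {\it full} if its image under $\rho_B$ contains
$A_m$; otherwise this image is trivial. Taking commutators shows that
intersections of full subgroups are full. The action of $H_0$ outside
$\bigcup\calB$ has no composition factor $A_m$, by Section 2.2 and
Lemma \ref{lm:sum}. So its kernel is full. If $B'$ is not linked to $B$, then
$\ker\rho_{B'}$ is full. This kernel has bounded orbits on $B'$, so the
pointwise stabilizer of $B'$ is full too.

Hence some full subgroup is supported in the $m$ bundles. In it, lift a
$p$-cycle to an element of $p$-power order. As $p>r$, this element has order
$p$ and fixes the other bundles pointwise. If $r=1$, the full subgroup contains
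$\Alt(B)$.
\QED

\begin{prop}\label{pr:altalt}
$H$ and $K$ cannot both have large alternating nodes.
\end{prop}

\Proof
Suppose first that one of them, say $H$, has such a node with bundle size
$r\ge2$. Let $D$ be a large alternating node of $K$, with bundle size $r'$.
Take a prime $p$ between $n^{2/3}$ and $2n^{2/3}$.

Let $r'=1$, so that $\Alt(D)\le K$ and $|D|\le(1-\epsilon)n$. Take $x\in H$ of
order $p$ from Lemma \ref{lm:bundle}. Choose $u$ so that $u^{-1}D$ contains the
support of $x$, misses some bundle, and splits at most one bundle. Take
$\alpha$ in the missed bundle and $\beta$ in the support of $x$. Since
$x\in I(u)$, we have $\nu(u,(\alpha\ \beta))\ge p$. But a subgroup of bounded
index in $I(v)$ preserves $v^{-1}D$, and $\alpha,\beta$ lie in the at most
three bundles split by this set. So $\nu(v,(\alpha\ \beta))=O(1)$,
a contradiction.

Let $r'\ge2$. Multiplying elements from Lemma \ref{lm:bundle}, we obtain
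$x_1,x_2\in H$ with disjoint supports and $y_1,y_2\in K$ with disjoint
supports, each consisting of $rr'$ cycles of length $p$. Take
$\alpha\ne\alpha'$ in one bundle moved by $x_1$; they lie in different cycles.
Choose $u$ with $ux_iu^{-1}=y_i$ that sends $\alpha,\alpha'$ into one bundle of
$K$. For $\beta$ moved by $x_2$, we have $\nu(u,(\alpha\ \beta))\ge p^2$.
However, the $H$-bundle of $\alpha$ contains a point whose image under $v$
shares a $K$-bundle with $v(\beta)$. This relation between $\alpha$ and $\beta$
is $I(v)$-invariant and holds for $O(n)$ pairs. So
$\nu(v,(\alpha\ \beta))=O(n)$, again a contradiction.

We may now assume that every large alternating node of either group has bundle
size 1. Let $B$ and $D$ be alternating nodes of greatest degree for $H$ and
$K$, and put $\mu=\min(|B|,|D|)$. There are boundedly many nodes of degree at
least $\mu/2$. By Lemma \ref{lm:sum}, only $o(n/\log n)$ primes above $\mu/2$
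divide the order of a thin component. The prime number theorem gives a prime
$p$ with $(1-\epsilon/2)\mu<p\le\mu$ that divides none of these orders. Both
groups contain $p$-cycles, so $p$ divides $c$.

For uniformly random $u$, with probability tending to 1, all alternating nodes
$B'$ of $H$ and $D'$ of $K$ of degree at least $p$ satisfy
\[
|B'\cap u^{-1}D'|\le|B||D|/n+o(n)\le(1-\epsilon)\mu+o(n)<p .
\]
Take $x\in I(u)$ of order $p$, and one of its $p$-cycles. The smallest node of
$H$ containing this cycle has a component of order divisible by $p$, so it is
one of the nodes $B'$. Likewise $u$ maps the cycle into some $D'$. This
contradicts the inequality.
\QED

For a large thin node $B$ of $H$, each $h\in H$ induces a map from the children
of $B$ to those of $hB$. Let $\calT(B)$ be the set of these maps other than the
identity, and let $s(t)$ count the children that $t$ moves. There are again
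at least $s(t)/3$ disjoint pairs $(\phi,t\phi)$. The $e^{o(n)}$ maps with
$hB\ne B$ move every child. So Lemma \ref{lm:sum} gives, for each $\gamma>0$,
a constant $\gamma'>0$ with
\begin{equation}\label{eq:sum}
\sum_{t\in\calT(B)}e^{-\gamma s(t)}\le e^{-\gamma'\sqrt n}.
\end{equation}

\begin{prop}\label{pr:colour}
If $H$ has no large alternating node, then $K$ has no large node $D$ with
$\Alt(D)\le K$.
\end{prop}

\Proof
Suppose $D$ is such a node. The translates of $D$, and the complement of their
union if it is nonempty, will be called {\it colours}. A permutation $u$ gives
$\omega$ the colour containing $u(\omega)$, and $I(u)$ permutes the colour
classes. Every colouring with the correct class sizes arises in this way.

Choose $\delta>0$ so that $D$ and some other colour have at least $\delta n$
points, and call such colours {\it major}. There are $q\le2/\delta$ colours,
and at most one is not major. Put $\eta=\delta^3/200$. An atom of $H$ is
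{\it heavy} if it has more than $\eta n$ points, and {\it light} otherwise.
Heavy atoms are large thin nodes. The {\it pieces} are the children of heavy
atoms, the light atoms, and $\Omega_0$. We shall construct $u$ such that $I(u)$
is supported in the {\it mixed} pieces, those with more than one colour.

Give $\Omega_0$ the colour $D$. If the light atoms cover at most $\delta n/2$
points, give them this colour too. Otherwise share what is left of each colour
proportionally between the light and the heavy atoms. Round with errors $O(1)$,
so that no colour with more than one point gets exactly one light point. In
either case, divide the heavy share proportionally among the heavy atoms. Each
major colour then has proportion at least $\delta/3$ in each heavy atom.

{\it Heavy atoms.} Colour the children of a heavy atom $B$ at random, with
numbers prescribed to match these shares up to $O(1)$. This is an independent
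colouring conditioned on an event of probability $n^{-O(1)}$. Fix
$t\in\calT(B)$ and a permutation $\pi$ of the colours. Call a pair
$(\phi,t\phi)$ a conflict if $\pi$ does not send the colour of $\phi$ to that
of $t\phi$. Before conditioning, disjoint pairs are independently conflicts
with probability at least $\delta/4$. By \eqref{eq:trials} and \eqref{eq:sum},
some colouring has at least $\log n$ disjoint conflicts for every $(t,\pi)$.
Fix it, and recolour $O(1)$ points to obtain the exact shares. Any $O(1)$
changes leave a conflict for every $(t,\pi)$. Thus, if heavy atoms exist,
every $I(v)$ fixes all their children, and therefore all colours.

{\it Light atoms.} Suppose these are not yet coloured. Each major colour has at
least $\delta^2n/3$ light points. List the light points atom by atom, and colour
them in consecutive runs, with $D$ first and the non-major colour last. Fewer
than $q$ atoms are mixed, and each has two colours. Call a point of a light atom
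{\it lone} if its colour occurs exactly once in that atom but more than once in
$\Omega$. If a mixed atom has a lone point, some other atom has that colour
throughout. Exchange the colours of two of its points with those of two
majority points of the mixed atom, using a different atom for each exchange.
Now no point is lone, and at most $2q$ light atoms are mixed.

Let $\alpha,\beta$ have different colours and lie in unmixed pieces, with
$\alpha\notin\Omega_0$. We claim that $I(v)$ preserves $\{\alpha,\beta\}$. It
preserves the set of lone points for $v$, which is contained in
$\{\alpha,\beta\}$. If one of the two points lies in a light atom, it is lone,
or else it has a one-point colour and is fixed. If it lies in another piece and
heavy atoms exist, it is fixed, being the only point of its new colour in that
piece. In the remaining case there are no heavy atoms and $\beta\in\Omega_0$.
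Then $\alpha$ is the only lone point. So $\alpha$ and its new colour $D$ are
fixed, and hence so is $\beta$. This proves the claim.

The mixed pieces cover fewer than $\delta n/2$ points, so each $\beta$ admits
several choices of $\alpha$. By Lemma \ref{lm:balance}, $I(u)$ fixes every
point of every unmixed piece.

Perform the construction three times, each time giving the colour $D$ to all
pieces that were mixed earlier. For children this costs $O(1)$ changes, which
we compensate in other children. The at most $4q$ light atoms concerned are put
first in the list and are not used in exchanges; there is room for this by the
choice of $\eta$. The result contradicts Lemma \ref{lm:three}.
\QED

Call $K$ {\it granular} if it has an invariant set $U$, with $|U|\ge\delta n$
for a constant $\delta>0$, and an invariant partition of $U$ into
{\it classes} whose sizes are at least 2 and uniformly $o(n)$. We count
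$\Omega\setminus U$, if nonempty, as one further class.

\begin{lm}\label{lm:decode}
Let $K$ be granular. Let $Z_1,\ldots,Z_6\subset\Omega$ be disjoint, each of size
at least a positive constant times $n$, with total size at most $|U|/2$. There
are disjoint $Y_i\subset U$ with $|Y_i|=|Z_i|$ such that:
\begin{enumerate}
\item[{\rm(i)}] each $Y_i$, and also $\bigcup Y_i$, splits at most three classes;
\item[{\rm(ii)}] if $u(Z_i)=Y_i$ for all $i$, then for some transposition
$\tau$ the group $I(u\tau)$ fails to preserve some $Z_i$.
\end{enumerate}
\end{lm}

\Proof
List $U$ class by class. Cut $Y_1,Y_2,Y_3$ successively from one end, and
$Y_4,Y_5,Y_6$ from the other. If no class meets both $Y_1$ and $Y_2$, exchange
the two points at their boundary. Do the same for $Y_4$ and $Y_5$. Then (i)
holds.

Suppose that (ii) fails for $u$. Let $\beta\in\Omega$, and let $Q$ be the class
of $u(\beta)$. We show that $I(u)$ fixes $\beta$, which contradicts $c>1$. This
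is clear if $|Q|=1$, so let $|Q|\ge2$. The class $Q$ misses
$Y_1\cup Y_2\cup Y_3$ or $Y_4\cup Y_5\cup Y_6$, say the former. Some class
$P\subset Y_1\cup Y_2$ meets both $Y_1$ and $Y_2$. Take
$\alpha\in u^{-1}(P\cap Y_1)$.

Every class meeting $Y_1\cup Y_2$ lies in $Y_1\cup Y_2\cup Y_3$. Hence
$v^{-1}P$ and $v^{-1}Q$ are the only pullbacks of classes that meet both
$Z_1\cup Z_2$ and the complement of $Z_1\cup Z_2\cup Z_3$. Only the first
meets $Z_2$, so $I(v)$ preserves each of them. It fixes $\beta$, the only point
of $v^{-1}P$ outside $Z_1\cup Z_2$, and $\alpha$, the only point of $v^{-1}Q$
in $Z_1$. Now apply Lemma \ref{lm:balance}.
\QED

\begin{prop}\label{pr:granular}
If $H$ has no large node, or has a large thin node, then $K$ is not granular.
\end{prop}

\Proof
Suppose that $K$ is granular. In both cases we contradict
Lemma \ref{lm:decode}(ii).

{\it Case 1: $H$ has no large node.} Its atoms have size $o(n)$. Choose the
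$Z_i$ to be unions of atoms. For an atom $B$, let $\partial_u(B)$ be the number
of classes that meet $u(B)$ but are not contained in it. This function is
$I(u)$-invariant, and multiplying $u$ by a transposition changes it by at most
2. It therefore suffices to arrange that $u(Z_i)=Y_i$ and
\begin{equation}\label{eq:marks}
10i\le\partial_u(B)\le10i+5\qquad\text{for }B\subset Z_i,\quad0\le i\le6,
\end{equation}
where $Z_0$ and $Y_0$ are the complements of the other $Z_i$ and $Y_i$.

List each $Y_i$ class by class, and let $u$ match this list with the following
list of $Z_i$. The set $Z_0$ is listed atom by atom, with $\Omega_0$ last.
For $i\ge1$, order the atoms in $Z_i$, and let $\theta_B$ be the proportion of
$Z_i$ covered by atoms before $B$. Split $B$ into $10i$ single points and a
main part. Give the main part the time $\theta_B$, and the $l$-th single point
the time $\theta_B+l/(10i+1)$ modulo 1. List all these parts in order of time.

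Each main part contains at least half of its atom. So any two parts of the same
atom are separated by at least $|Z_i|/122-o(n)$ points, and no class meets the
images of both. Each single point therefore contributes exactly 1 to
$\partial_u(B)$. By (i), an interval contributes at most 5. This proves
\eqref{eq:marks}.

{\it Case 2: $H$ has a large thin node $B$.} Take $\delta$ such that the degree
of $B$ and $|U|$ are at least $\delta n$. Let $\eta>0$ be sufficiently small in
terms of $\delta$. Assign the children of $B$ independently, each going to
$Z_i$ with probability $\eta$ for $i=1,\ldots,6$. By Chernoff's bound and
\eqref{eq:sum}, there is an outcome in which $|Z_i|=(\eta+o(1))|B|$ and every
$t\in\calT(B)$ has at least $s(t)/6$ disjoint pairs $(\phi,t\phi)$ outside
$\bigcup Z_i$. Fix $u$ on $\bigcup Z_i$ with $u(Z_i)=Y_i$, and let it be
uniformly random elsewhere.

Say that two sets are {\it joined} if their images under $u$ meet a common
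class inside $U$. A {\it conflict} for $t$ is a pair of joined children
$\phi,\psi$ of $B$ such that $t\phi,t\psi$ are not joined. For fixed $t$ we make
$\lfloor\eta s(t)\rfloor$ trials. Each reveals boundedly many values of $u$,
so only a small fraction of the points and children is ever touched.

In a trial, take an untouched pair $(\phi,t\phi)$ and reveal $u(z)$ for one
$z\in\phi$. With probability at least $\delta/3$, it lies in a class inside $U$
having another unused point $y$. Indeed, the classes in $U$ with exactly one
unused point are no more numerous than the used points. Next reveal
$u^{-1}(y)$. With probability at least $\delta/3$, it lies in a child
$\psi\ne t\phi$ of $B$ such that $\psi$ and $t\psi$ were untouched. Finally
reveal $u$ on $t\psi$, and then on $t\phi$. The classes in $U$ have size $o(n)$,
so these two children are joined with probability $o(1)$.

Each trial thus yields a conflict with conditional probability at least
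$\delta^2/10$, and different trials yield conflicts on disjoint sets of
children. By \eqref{eq:trials} and \eqref{eq:sum}, some $u$ has three such
conflicts for every $t\in\calT(B)$. A transposition $\tau$ destroys at most two
of them, so no element of $I(u\tau)$ induces $t$. Hence $I(u\tau)$ fixes every
child of $B$, and preserves every $Z_i$.
\QED

\begin{prop}\label{pr:thinthin}
$H$ and $K$ cannot both have large thin nodes whose children are single points.
\end{prop}

\Proof
Let $B$ and $D$ be such nodes, of size at least $\delta n$, and let $u$ be
uniformly random. Fix $t\in\calT(B)\cup\{1\}$ and $t'\in\calT(D)\cup\{1\}$.
Consider the event that, for some $\alpha,\beta$, an element $h\in I(v)$
induces $t$ while $vhv^{-1}$ induces $t'$.

Reveal $u$ on $\lfloor\delta s(t)/10\rfloor$ disjoint pairs $(z,tz)$ in turn.
Each has conditional probability at least $\delta/2$ of satisfying $u(z)\in D$
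and $u(tz)\ne t'u(z)$. Three such pairs exclude the event. The same argument
applies to $u^{-1}$ and $t'$. By \eqref{eq:trials}, the event has probability
$O(e^{-\gamma(s(t)+s(t'))})$ for some $\gamma>0$.

By \eqref{eq:sum}, with probability tending to 1 the event occurs only for
$t=t'=1$. So we can choose $u$ with this property and with a point
$\alpha\in B\cap u^{-1}D$. For any $\beta\ne\alpha$, the group $I(v)$ fixes
$\alpha\in B$ and $\beta\in v^{-1}D$. Lemma \ref{lm:balance} gives $I(u)=1$,
a contradiction.
\QED

\noindent{\sl Proof of Theorem \ref{th:main}.}\qquad
By Proposition \ref{pr:altalt} and symmetry, we may assume that $H$ has no
large alternating node. By Proposition \ref{pr:colour}, any large alternating
node of $K$ has bundle size at least 2.

A group is granular if it has no large node (use the atoms), a large node whose
children are not single points (use their translates), or a large alternating
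node with bundle size at least 2 (use the bundles). Hence each of $H$ and $K$
is granular or has a large thin node whose children are single points.

Proposition \ref{pr:granular} shows that $K$ is not granular, so $K$ has such a
node. The same proposition, with the roles exchanged, shows that $H$ is not
granular. So $H$ has such a node as well, contrary to
Proposition \ref{pr:thinthin}.
\QED

\section{Examples}

In this section we apply Theorem \ref{th:main} to rankings with ties, and we
bound its constant from below.

\subsection{Partial rankings}

A {\it partial ranking} assigns $n$ objects to labelled classes of prescribed
sizes $\lambda_1\ge\cdots\ge\lambda_t\ge1$. These rankings form the space
$S_n/K$, where $K=S_{\lambda_1}\times\cdots\times S_{\lambda_t}$.

\begin{theorem}\label{th:rank}
Let $d$ be as in Theorem \ref{th:main}, and suppose that
$n-\lambda_1\ge(d+1)^2$. The action of $H\le S_n$ on the partial rankings has a
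global cross section if and only if one of the following holds:
\begin{enumerate}
\item[{\rm(i)}] the action is free;
\item[{\rm(ii)}] $H$ is $A_n$ or $S_n$;
\item[{\rm(iii)}] $\lambda_1=\cdots=\lambda_t$, and $H$ is the stabilizer of
one object in $A_n$ or $S_n$.
\end{enumerate}
\end{theorem}

\Proof
If $\lambda_1=1$ the action is free, so let $\lambda_1\ge2$.

{\it Sufficiency.} Case (i) is clear, and in case (ii) the action is
transitive. In case (iii), $H$ is transitive on the underlying unlabelled
partitions, and these determine the isotropy subgroups.

{\it Necessity.} Suppose that (i) and (ii) fail. The depth of $K$ is
$n-\lambda_1>d$, so $H$ has depth $j$ with $1\le j\le d$. Let $X$ be the
invariant $j$-set with $\Alt(\Omega\setminus X)\le H$.

If $j\ge2$ and $\lambda_1\ge j+2$, apply Lemma \ref{lm:twostep} with $H$ and
$K$ exchanged, taking $B$ to be the largest class and $\Delta(u)\subset B$.
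This gives a contradiction. Hence $j=1$ or $\lambda_1\le d+1$, and in both
cases $t\ge j+1$.

The group $H_{(X)}$ has index $\iota\in\{1,2\}$ in the symmetric group on
$\Omega\setminus X$. Consider a ranking that puts the objects of $X$ in
distinct classes $i_1,\ldots,i_j$. Its isotropy subgroup lies in $H_{(X)}$.
Being nontrivial, it has order $|K|/(\iota\lambda_{i_1}\cdots\lambda_{i_j})$.
Since $t\ge j+1$, all $\lambda_i$ must have a common value $a$. If $j\ge2$,
putting exactly two objects of $X$ together gives an isotropy subgroup of order
at least $|K|/(\iota a^{j-1}(a-1))$, which is larger. So $j=1$, and (iii)
holds.
\QED

Case (i) does occur. For instance, if $n$ is prime and $t\ge2$, the group
generated by an $n$-cycle acts freely.

\subsection{Rankings on a projective line}

Suppose that each respondent names two best and two worst objects. The class
sizes are then $n-4,2,2$.

\begin{theorem}\label{th:example}
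Let $q\ge8$ be a power of 2, and let $n=q+1$. Let $H=PGL_2(q)$ act on the
projective line, and let $K=S_{n-4}\times S_2\times S_2$. The action of $H$ on
$S_n/K$ has a global cross section with $(n-3)/2$ points and an isotropy
subgroup of order 2. The depths of $H$ and $K$ are $n-2$ and $4$.
\end{theorem}

\Proof
The group $H$ is sharply 3-transitive on $\mathbb F_q\cup\{\infty\}$. So every
orbit contains a ranking with best pair $\{0,\infty\}$ and worst pair
$\{1,x\}$, for some $x\ne0,1$. Every element of $\mathbb F_q$ is a square.
After scaling, we see that every orbit meets
\[
\mathcal V=\bigl\{(\{0,\infty\},\{y,y^{-1}\}):
y\in\mathbb F_q\setminus\{0,1\}\bigr\}.
\]
The stabilizer of $\{0,\infty\}$ consists of the maps $z\mapsto az$ and
$z\mapsto a/z$. Such a map sends $\{y,y^{-1}\}$ to a pair with product $a^2$.
In characteristic 2, this product is 1 only if $a=1$. Hence $\mathcal V$ meets
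each orbit once, and each of its $(q-2)/2$ points has the isotropy subgroup
$H_0$ generated by $z\mapsto1/z$. Finally, $H$ contains no 3-cycle, so its
depth is $n-2$.
\QED

The resulting bijection $S_n/K\leftrightarrow H/H_0\times\mathcal V$ is a
decomposition under an action that is neither free nor transitive. Any
probability function of product form makes the two parts independent.

\begin{rem}
By Theorem \ref{th:example}, we must have $d\ge4$ even if finitely many values
of $n$ are discarded. Also, the list in Theorem \ref{th:rank} is incomplete when
$n-\lambda_1=4$, for infinitely many $n$. If all $n$ are admitted, then
$d\ge5$, as the factorization $S_{24}=M_{24}S_{19}$ shows. We do not know
whether $d=4$ suffices for all sufficiently large $n$.
\end{rem}

\end{document}
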